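# Exact Thresholds for Change Point Detection in Hadamard Spaces under Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multiple changes in the Fréchet mean of a time series with values in a separable Hadamard space. The only moment condition is a bound on the variance, and the law of the observations may vary at every time step. We determine the minimax threshold for counting the changes and the minimax error for locating them, with exact leading constants for every ratio of jump size to noise level. The counting threshold has a phase transition at jumps of four standard deviations. The bounds hold in finite samples and involve no dimension, entropy or lower curvature bound. For independent data, the optimal localization error is attained by a near-linear algorithm that only evaluates distances and geodesics. Compared with the consistency theorem of Kostic, Runge and Truong (2025), no approximation of the true levels has to be supplied, the localization error falls from order $\sqrt T$ to order one, and the failure probability falls from order $1/T$ to $e^{-cT}$.

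## 1 INTRODUCTION

Covariance matrices, distributions on the line and points of a tree all lie in Hadamard spaces, where the Fréchet mean takes the place of the expectation. Kostic et al. (2025) proposed the HOP algorithm to segment a series of $T$ such objects. Their main result, Theorem 2, concerns penalized least squares with levels restricted to a given finite set of states. It states that the number of changes is estimated consistently, and that the Hausdorff error $H$ of the locations satisfies
$$\mathbb P(H\ge \delta T)\le \frac{C}{T}\Big(1+\frac{C'}{\delta^2}\Big).\tag{1}$$
This leaves three questions.

1. The states must already be close to the unknown levels and must satisfy a reverse variance inequality, which restricts the curvature. Can both conditions be removed?
2. The bound (1) requires fourth moments and gives $H=O_{\mathbb P}(\sqrt T)$. What is the best possible error under second moments?
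3. How short can the segments be, and how small the jumps?

For random objects, Dubey and Müller (2020) treat a single change under entropy conditions. Garreau and Arlot (2018) analyze least squares segmentation after a Hilbert space embedding. Zhang et al. (2026) prove consistency for a fixed number of changes in the marginal law, under mixing, in spaces of strong negative type. Methods for changes in law do not solve our problem, in which the law may change at every step while the mean stays fixed.

For real sub-Gaussian data, the optimal detection and localization rates are known up to constants (Frick et al., 2014; Cho and Kirch, 2022; Verzelen et al., 2023). Dimension-free bounds for estimating one Fréchet mean are given by Sturm (2003), Escande (2023), Brunel and Serres (2025), Schötz (2025) and Boukhateb et al. (2026).

In this work we answer the three questions. For a variance bound $\sigma^2$ and a jump size $\Delta$, put
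$$J(\Delta)=\log\Big(1+\frac{\Delta^2}{4\sigma^2}\Big),\qquad 
\Psi(\Delta)=\begin{cases}\log\big(1+\frac{\Delta^2}{16\sigma^2}\big),&\Delta\le4\sigma,\\[2pt] \log\frac{\Delta}{2\sigma},&\Delta\ge4\sigma.\end{cases}\tag{2}$$
Let $\ell$ be the minimal spacing and $\alpha$ the allowed failure probability. We show that, to first order, the changes can be counted exactly when $\ell\,\Psi(\Delta)\ge\log(T/(\alpha\ell))$. Well above this threshold, the minimax error for locating $K$ changes is $\log(K/\alpha)/J(\Delta)$, again to first order. Both answers are the same in every separable Hadamard space that contains a long enough geodesic.

Section 2 sets up the problem, Section 3 describes the estimators, and Section 4 states the upper and lower bounds. All proofs are in the appendices.

## 2 CHANGE POINTS IN HADAMARD SPACES

### 2.1 Background

Let $(\mathcal H,d)$ be a separable Hadamard space with at least two points. We use the following standard facts (Sturm, 2003). Any two points $x,y$ are joined by a unique geodesic. Its point $[x,y]_\tau$ at fraction $\tau\in[0,1]$ satisfies, for all $z$,
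$$d^2([x,y]_\tau,z)\le(1-\tau)d^2(x,z)+\tau d^2(y,z)-\tau(1-\tau)d^2(x,y).\tag{3}$$
Projections onto closed convex sets are 1-Lipschitz. The projection of a point onto a ball lies on the geodesic from that point to the center. A random variable $Y$ with a finite second moment has a unique Fréchet mean $\theta=\arg\min_z\mathbb E d^2(Y,z)$, and the variance inequality holds:
$$\mathbb E\big[d^2(Y,z)-d^2(Y,\theta)\big]\ge d^2(z,\theta),\qquad z\in\mathcal H.\tag{4}$$

### 2.2 Model and Problem Statement

We observe $Y_1,\dots,Y_T$ in $\mathcal H$, and write $\mathcal F_t$ for the $\sigma$-field generated by the first $t$ observations.

**Assumption 1** (noise structure). *There are deterministic points $\theta_1,\dots,\theta_T$ and a known $\sigma>0$ such that, almost surely, the conditional law of $Y_t$ given $\mathcal F_{t-1}$ has Fréchet mean $\theta_t$ and $\mathbb E[d^2(Y_t,\theta_t)\mid\mathcal F_{t-1}]\le\sigma^2$.*

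The change points $t_1<\dots<t_K$ are the indices $t$ with $\theta_t\ne\theta_{t+1}$. Set $t_0=0$ and $t_{K+1}=T$, and for $1\le k\le K$ define
$$\Delta_k=d(\theta_{t_k},\theta_{t_k+1}),\qquad \ell_k=\min(t_k-t_{k-1},\,t_{k+1}-t_k).$$
An interval of times $I=(s,t]$ is *pure* if $\theta$ is constant on it, and we then call this value $\theta_I$. We fix $\alpha\in(0,1/4]$ and write
$$L(x)=\log\frac{T}{\alpha x}\ \ge\ \log4,\qquad 0<x\le T.$$

The two functions in (2) are related by
$$2\Psi(\Delta)=\min\{J(x)+J(y):\ x,y\ge0,\ x+y\ge\Delta\}.\tag{5}$$
Indeed, we may take $x+y=\Delta$. With $A=x/(2\sigma)$ and $B=y/(2\sigma)$ we have $(1+A^2)(1+B^2)=(A+B)^2+(1-AB)^2$, and $AB$ ranges over $[0,\Delta^2/(16\sigma^2)]$. One also checks that $J/4\le\Psi\le J/2$.

### 2.3 Two Obstacles

The first obstacle is geometric. Let $Y$ be uniform on the three points at distance $\sigma$ from the center of a tripod. Moving a level a distance $\rho$ from the center raises the expected squared distance by $\rho^2+2\sigma\rho/3$. An error in a fixed level therefore has a first-order effect. This is what the reverse variance inequality in Kostic et al. (2025) controls.

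The second obstacle is that least squares cannot have exponentially small failure probability. Take $\mathcal H=\mathbb R$, states $\{0,1\}$, an even $T\ge4$, one change from $0$ to $1$ at $T/2$, and a penalty $\lambda T$ per change with $\lambda<1/24$, as their theorem requires. Let all observations be noiseless except $Y_1$, which equals each of $\pm T$ with probability $T^{-4}/2$ and is $0$ otherwise. Then $\mathbb EY_1^4=1$. When $Y_1=T$, the path $(1,0,\dots,0,1,\dots,1)$ beats every path with at most one change, so the count is wrong with probability at least $T^{-4}/2$.

## 3 THE METHOD

### 3.1 Evidence Against a Level

In this subsection distances are measured in units of $\sigma$. For $a\ne b$ and $\phi\in[0,\pi/2]$, define
$$\xi_{a,b}(y)=\frac{d^2(y,a)+d^2(a,b)-d^2(y,b)}{2d(a,b)},$$
$$E^\phi_{a,b}(y)=1+\sin\phi\cos\phi\;\xi_{a,b}(y)+\tfrac12\sin^2\phi\,\big(d^2(y,a)-1\big).\tag{6}$$
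By (4), this factor has expectation at most one when the mean is $a$. For an interval $I$ of length $n$, we measure the evidence against the level $a$ by
$$N_I(a)=\max_{j\in\mathbb Z,\ 0\le j\le\pi\sqrt n/2}\ \Big\{\sup_{b\ne a}\sum_{t\in I}\log E^{j/\sqrt n}_{a,b}(Y_t)-4j\Big\}\ \ge 0 .$$

**Proposition 1.** *Let $I=(s,s+n]$.*

*(i) If Assumption 1 holds and $I$ is pure, then $\mathbb E[e^{N_I(\theta_I)}\mid\mathcal F_s]\le e^6$.*

*(ii) For all data and all $a,b\in\mathcal H$, with $J=J(d(a,b))$,*
$$N_I(a)+N_I(b)\ge nJ-8\sqrt{nJ}-2 .$$

Quadratic factors of this kind go back to Catoni (2012); see also Wang and Ramdas (2023). Judging a candidate by its worst pairwise test is the principle of Birgé (2006) and Baraud et al. (2017), whose bounds involve the complexity of the model. In (i), the supremum over the whole space carries no complexity term. The proof turns a regret bound into a martingale bound, in the spirit of Rakhlin and Sridharan (2017). It takes place in the tangent cone, which Boukhateb et al. (2026) use to study empirical barycenters.

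### 3.2 Counting the Changes

For each integer $j\ge0$ with $2^j\le T$, set
$$L_j=L(2^j),\qquad h_j=\lceil 2^j/(8L_j)\rceil,\qquad \beta_j=L_j+10\log L_j+52 .$$

A *probe* of scale $j$ is a pair of nonempty intervals $I=(s_1,s_2]$ and $I'=(s_3,s_4]$, with $s_2\le s_3$, whose endpoints are multiples of $h_j$ in $[0,T]$. Its *span* is $\{s_1+1,\dots,s_4-1\}$, and its *score* is
$$\inf_{a\in\mathcal H}\{N_I(a)+N_{I'}(a)\}.$$
Scores are infima of Borel functions over a Polish space, so they are universally measurable.

A *test* of scale $j$ consists of one probe, or of two probes of which the second starts at or after the end of the first. Its extreme endpoints must be at most $2^{j+2}$ apart. The test *fires* if its total score exceeds $\beta_j$.

**Definition 1.** *The estimator $\hat K_{\rm test}$ is the smallest size of a set $G\subset\{1,\dots,T-1\}$ that meets at least one span of every test that fires.*

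Minimizing the number of changes under multiscale constraints follows Frick et al. (2014). We need tests with two probes because one point of $G$ might otherwise account for two neighboring changes.

### 3.3 Locating the Changes

Algorithm 1 starts from rough estimates of the mean on dyadic blocks, which we call *pilots*. They are defined in Lemma 3 by the metric median-of-means device (Hsu and Sabato, 2016; see also Yun and Park, 2023), applied to the inductive means of Sturm (2003). The algorithm then refines each location. During the refinement the two levels keep moving toward the data, which removes the first-order effect described in Section 2.3.

**Algorithm 1.** *Input:* the data, $\sigma$, $\alpha$ and $\epsilon\in(0,1]$. Set $\eta=\epsilon/20$.

1. **Pilots.** For each power of two $p\le T$ and each block $((i-1)p,ip]\subset(0,T]$, compute the pilot at level $x=2L(p)$. Put $\rho_p=19\sigma(e^{4L(p)/p}-1)^{1/2}$.

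2. **Coarse locations.** Two blocks of length $p$, with at most one block between them, *conflict* if their pilots are more than $2\rho_p$ apart. Their span is defined as for a probe. By a greedy sweep, find a smallest set $\tilde t_1<\dots<\tilde t_{\hat K}$ that meets the spans of all conflicts. Define $\tilde\ell_k$ from this set in the same way as $\ell_k$. Perform steps 3–5 for each $k$.

3. **Frame.** If $\tilde\ell_k<16$, return $\hat t_k=\tilde t_k$. Otherwise let $p$ be the largest power of two not exceeding $\tilde\ell_k/16$, and put
$$v=p\lfloor(\tilde t_k-\tilde\ell_k/4)/p\rfloor,\qquad v'=p\lceil(\tilde t_k+\tilde\ell_k/4)/p\rceil .$$
Let $B^-$ and $B^+$ be the closed balls of radius $\rho_p$ around the pilots of $(v-p,v]$ and $(v',v'+p]$. Let $d_0$ be the distance between these pilots minus $2\rho_p$. If $d_0\le0$, return $\tilde t_k$. Otherwise put
$$\bar\sigma^2=\sigma^2+4\rho_p^2/\eta^2,\qquad \rho=\rho_p/\bar\sigma,\qquad\tan\phi=d_0/(2\bar\sigma),\qquad \hat J=-2\log\cos\phi .$$

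4. **Moving levels.** Measure distances in units of $\bar\sigma$, including in (6). Start $a_{v+1}$ and $b_{v+1}$ at the centers of $B^-$ and $B^+$. For $t\in(v,v']$ compute
$$E_t^-=E^\phi_{a_t,b_t}(Y_t),\qquad E_t^+=E^\phi_{b_t,a_t}(Y_t),\qquad \mu_t=\frac{\sin\phi\cos\phi}{2d(a_t,b_t)}+\frac{\sin^2\phi}2 .$$
Let $a_{t+1}$ be the projection of $[a_t,Y_t]_{\mu_t\rho^2/E_t^-}$ onto $B^-$. Let $b_{t+1}$ be the projection of $[b_t,Y_t]_{\mu_t\rho^2/E_t^+}$ onto $B^+$.

5. **Vote.** Put $M=\lceil1/\hat J\rceil$, $\gamma=(1-8\eta)\hat J/2$ and $n_0=(\log(\hat K/\alpha)+14)/\gamma$. A *voter* is an interval $I\subset(v,v']$ of length at least $n_0$ whose endpoints are multiples of $M$. It votes *left* if $\prod_IE^-_t<\prod_IE_t^+$, and *right* otherwise. Retain an integer $t\in[v,v']$ if all voters with right endpoint $M\lfloor t/M\rfloor$ vote left and all voters with left endpoint $M\lceil t/M\rceil$ vote right. Return as $\hat t_k$ the midpoint of the smallest and largest retained integers, rounded down. If none is retained, return $\tilde t_k$.

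## 4 STATISTICAL ANALYSIS

Below, $C_1$ and $C_2$ are absolute constants. In particular, they do not depend on $\mathcal H$.

### 4.1 The Number of Changes

**Theorem 1.** *Under Assumption 1, $\mathbb P(\hat K_{\rm test}\le K)\ge1-\alpha$. If moreover*
$$\ell_k\Psi(\Delta_k)\ge L(\ell_k)+C_1\sqrt{L(\ell_k)}\qquad\text{for all }k,\tag{7}$$
*then $\mathbb P(\hat K_{\rm test}=K)\ge1-\alpha$.*

### 4.2 Change Point Localization

**Theorem 2.** *Algorithm 1 uses $O(T\log(T/\alpha))$ distance evaluations, geodesic evaluations and operations on real numbers. Suppose that Assumption 1 holds, that the observations are independent, and that*
$$\ell_kJ(\Delta_k)\ge C_2\,\epsilon^{-3}L(\ell_k)\qquad\text{for all }k.\tag{8}$$
*Then, with probability at least $1-\alpha$, we have $\hat K=K$ and*
$$|\hat t_k-t_k|\le\frac12+(1+\epsilon)\,\frac{\log(K/\alpha)+15}{J(\Delta_k)}\qquad\text{for all }k.$$

Neither estimator uses $K$, the spacings or the jump sizes. For fixed $\epsilon$, conditions (7) and (8) agree up to a constant factor. Under the model structure of Kostic et al. (2025), Theorem 2 takes the following form.

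**Corollary 1.** *Let the observations be independent and satisfy Assumption 1. Suppose that all segments have length at least $\delta_{\min}T$ and that $\Delta_k^2\ge\Delta_{\min}$ for all $k$. Let $m\le\epsilon^3\delta_{\min}T/C_2$ be an integer such that*
$$\alpha_m:=\frac{e^{15}}{\delta_{\min}}\Big(1+\frac{\Delta_{\min}}{4\sigma^2}\Big)^{-m/(1+\epsilon)}\le\frac14 .$$
*Then Algorithm 1, run with $\alpha=\alpha_m$, satisfies $\mathbb P(\hat K\ne K\text{ or }H>m)\le\alpha_m$.*

A fixed $m$ gives an error that does not grow with $T$. Taking $m$ proportional to $T$ replaces the right side of (1) by $e^{-cT}$. No set of states, reverse variance inequality or fourth moment is needed.

The noise assumptions of the two papers are not formally nested. Kostic et al. bound the variances of the squared distances rather than their means. This yields a common bound $\sigma$ when, for example, the laws come from a fixed finite family. They also ask only that the squared distances be pairwise independent, although their proof uses Kolmogorov's maximal inequality, which needs more.

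### 4.3 Matching Lower Bounds

Let $\mathcal P(\ell,\Delta)$ be the class of laws of independent observations that satisfy Assumption 1, with all segments of length at least $\ell$ and all jumps at least $\Delta$.

**Theorem 3.** *Suppose that $\mathcal H$ contains a geodesic of length $2\Delta+2\sigma$.*

*(a) Let $\ell$ be even, let $T\ge3\ell$, and suppose that $\ell\,\Psi(\Delta)\le L(\ell)-6\sqrt{L(\ell)}$. Then every estimator of $K$ is wrong with probability greater than $\alpha$ under some law in $\mathcal P(\ell,\Delta)$.*

*(b) Let $K\ge1$, $T\ge(2K+1)\ell$ and $\Lambda=\log(K/\alpha)$. Let $m\ge0$ be an integer with $2m+2\le\ell$ and $(m+1)J(\Delta)\le\Lambda-4\sqrt\Lambda$. Then every estimator has $\mathbb P(\max_k|\hat t_k-t_k|>m)>\alpha$ under some law in $\mathcal P(\ell,\Delta)$ with exactly $K$ changes.*

For odd $\ell$, part (a) can be applied with $\ell+1$. Up to this rounding, the minimax counting threshold is
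$$\ell\,\Psi(\Delta)=L(\ell)+O\big(\sqrt{L(\ell)}\big).$$
Part (b) shows that the leading constant in Theorem 2 cannot be taken below one.

The transition in $\Psi$ comes from the minimizer in (5). For $\Delta\le4\sigma$, a jump is hardest to distinguish from a constant level at its midpoint. For larger jumps, the hardest constant level lies closer to one of the two ends.

## 5 CONCLUSION

Under a variance bound alone, counting and locating changes in a Fréchet mean have the same first-order minimax difficulty in a Hadamard space as on the line. That difficulty is given by the explicit functions $\Psi$ and $J$.

The results have limits. A bound on $\sigma$ must be known. The absolute constants are large, and we report no experiments. Algorithm 1 reaches the counting threshold only up to a constant factor, while $\hat K_{\rm test}$ reaches it exactly but involves optimization over $\mathcal H$. We do not know whether a fast method can attain the exact counting threshold.

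## A Proof of Proposition 1

Take $\sigma=1$, and write $\mathsf s=\sin\phi$ and $\mathsf c=\cos\phi$. The triangle inequality gives $|\xi_{a,b}(y)|\le d(y,a)$. By definition, $\xi_{a,b}+\xi_{b,a}=d(a,b)$.

**Lemma 1.** *If $|\xi|\le r$ and $E=1+\mathsf{sc}\,\xi+\frac12\mathsf s^2(r^2-1)$, then $E\ge1/2$ and $\mathsf sr\le3E$. Moreover,*
$$E^\phi_{a,b}(y)\,E^\phi_{b,a}(y)\ge\big(\mathsf c+\mathsf s\,d(a,b)/2\big)^2.\tag{9}$$

*Proof.* We have $2E=1+\mathsf c^2+2\mathsf{sc}\,\xi+\mathsf s^2r^2\ge1+(\mathsf c-\mathsf sr)^2$. Hence $E\ge1/2$, and $\mathsf sr\le1+|\mathsf c-\mathsf sr|\le 2E+E$.

We also have $2E\ge1+(\mathsf c+\mathsf s\xi)^2$. To obtain (9), apply $(1+X^2)(1+X'^2)\ge(X+X')^2$ with $X=\mathsf c+\mathsf s\,\xi_{a,b}(y)$ and $X'=\mathsf c+\mathsf s\,\xi_{b,a}(y)$. □

**Lemma 2.** *If $I=(s,s+n]$ is pure with level $a$, then*
$$\mathbb E\Big[\sup_{b\ne a}\prod_{t\in I}E^\phi_{a,b}(Y_t)\Bigm|\mathcal F_s\Big]\le e^{5+3\phi\sqrt n}.$$

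*Proof.* **The tangent cone.** Let $\mathcal T$ be the completed tangent cone at $a$. Write $|v|$ for the distance to its vertex, and
$$\langle v,w\rangle=\tfrac12\big(|v|^2+|w|^2-d_{\mathcal T}^2(v,w)\big)=|v||w|\cos\angle(v,w).$$
Let $\log_ay\in\mathcal T$ have norm $d(a,y)$ and point toward $y$, and put $e_b=\log_ab/d(a,b)$. We use three facts from Bridson and Haefliger (1999, II.3.19, II.1.7 and II.3.6):

- The cone $\mathcal T$ is a Hadamard space.
- Angles are at most comparison angles. That is, $\xi_{a,b}(y)\le\langle\log_ay,e_b\rangle$.
- The first variation formula holds. That is, $\xi_{a,[a,b]_\tau}(y)\to\langle\log_ay,e_b\rangle$ as $\tau\downarrow0$.

If $Y$ has Fréchet mean $a$, then (4) gives $\mathbb E\xi_{a,b}(Y)\le0$ for all $b\neq a$. By dominated convergence, $\mathbb E\langle\log_aY,e_b\rangle\le0$. By homogeneity and density,
$$\mathbb E\langle\log_aY,u\rangle\le0\qquad\text{for all }u\in\mathcal T.\tag{10}$$

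The function $w\mapsto\langle u,w\rangle$ is the limit, as $\lambda\to\infty$, of $(\lambda^2|u|^2-d_{\mathcal T}^2(\lambda u,w))/(2\lambda)$. It is therefore geodesically concave. Let $v\oplus w$ be the midpoint of $v$ and $w$, dilated by two. Concavity and (3) give
$$\langle v\oplus w,u\rangle\ge\langle v,u\rangle+\langle w,u\rangle,\qquad|v\oplus w|^2\le|v|^2+2\langle v,w\rangle+|w|^2.\tag{11}$$

**A regret bound.** Relabel $I$ as $\{1,\dots,n\}$ and put $V_t=\log_aY_t$. For $|u|\le1$ define
$$F_t(u)=1+\mathsf{sc}\langle V_t,u\rangle+\tfrac12\mathsf s^2(|V_t|^2-1).$$
Then $E^\phi_{a,b}(Y_t)\le F_t(e_b)$, and Lemma 1 applies to $F_t(u)$. Let $\kappa=5+\mathsf s\sqrt{2n}$ and $S_0=0$, and define recursively
$$\Phi_t=\sqrt{\kappa^2+|S_t|^2},\qquad u_t=\frac{S_{t-1}}{\Phi_{t-1}},\qquad G_t=\frac{\mathsf{sc}}{F_t(u_t)}V_t,\qquad S_t=S_{t-1}\oplus G_t .$$
By (11) and concavity of the square root,
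$$\Phi_t\le\Phi_{t-1}+\langle G_t,u_t\rangle+\frac{|G_t|^2}{2\kappa}.$$
For every $|u|\le1$, concavity of the logarithm and (11) now give
$$\sum_t\log\frac{F_t(u)}{F_t(u_t)}\le\sum_t\big(\langle G_t,u\rangle-\langle G_t,u_t\rangle\big)\le\Phi_n-\sum_t\langle G_t,u_t\rangle\le\kappa+\sum_t\frac{|G_t|^2}{2\kappa}.$$
Thus the supremum in the lemma is at most $e^\kappa\prod_tF_t(u_t)e^{|G_t|^2/(2\kappa)}$.

**Expectation.** Lemma 1 gives $|G_t|\le3$ and $F_t(u_t)\ge1/2$. Since $e^x\le1+2x$ on $[0,1]$,
$$F_t(u_t)e^{|G_t|^2/(2\kappa)}\le F_t(u_t)+2\mathsf s^2|V_t|^2/\kappa .$$
The point $u_t$ depends only on the past. By (10), the right side has conditional expectation at most $1+2\mathsf s^2/\kappa$. The expectation in the lemma is therefore at most $\exp(\kappa+2n\mathsf s^2/\kappa)\le\exp(5+3\mathsf s\sqrt n)$. □

*Proof of Proposition 1.* For (i), bound the maximum over $j$ by a sum. Lemma 2 gives $\sum_{j\ge0}e^{5+3j-4j}\le e^6$.

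For (ii), the case $a=b$ is trivial. Otherwise let $\tan\phi^*=d(a,b)/2$, so that $J=-2\log\cos\phi^*\ge(\phi^*)^2$. Take $j=\lfloor\phi^*\sqrt n\rfloor$ and $\phi=j/\sqrt n$. Since $\cos x\ge e^{-x^2}$ on $[0,1]$,
$$\mathsf c+\mathsf s\,d(a,b)/2=\frac{\cos(\phi^*-\phi)}{\cos\phi^*}\ge e^{J/2-1/n}.$$
By (9), $N_I(a)+N_I(b)\ge nJ-2-8j$. Finally, $j\le\sqrt{nJ}$. □

## B Proofs for Section 4

### B.1 Proof of Theorem 1

A test of scale $j$ has at most $T/h_j\le8L_jT/2^j$ possible first endpoints. Each of its three or seven other endpoints has at most $2^{j+2}/h_j\le32L_j$ possible values. The number of such tests is thus at most $2^{39}L_j^8\,T/2^j=2^{39}L_j^8\,\alpha e^{L_j}$.

Let $\Omega$ be the event that $\sum_IN_I(\theta_I)\le\beta_j$ for every $j$ and every test of scale $j$ whose intervals $I$ are all pure. A test has at most four intervals, and they are disjoint. Proposition 1(i), successive conditioning and Markov's inequality give
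$$\mathbb P(\Omega^c)\le\sum_j2^{39}L_j^8\,\alpha\, e^{L_j+24-\beta_j}=2^{39}e^{-28}\alpha\sum_jL_j^{-2}\le\alpha .$$
The last step uses $2^{39}e^{-28}<0.4$ and $\sum_jL_j^{-2}\le\sum_{i\ge2}(i\log2)^{-2}<1.4$. We work on $\Omega$ from now on.

**Excluding $\hat K_{\rm test}>K$.** Suppose that no span of a test contains a true change. Then each of its probes lies in one segment. Taking $a$ to be the level of that segment shows that the total score is at most $\beta_j$. So the true change points form an admissible set $G$.

**Excluding $\hat K_{\rm test}<K$.** Assume (7), and let $|G|<K$. We construct a test that fires and whose spans avoid $G$. Put $w_k=\min(\operatorname{dist}(t_k,G),\ell_k)$. There are two cases.

- If $w_k=\ell_k$ for some $k$, set $A=\{k\}$.
- Otherwise each $t_k$ has a nearest point of $G$ strictly between $t_{k-1}$ and $t_{k+1}$. Two indices must share this point. They are then consecutive, say $k$ and $k+1$, and $w_k+w_{k+1}=t_{k+1}-t_k$. Set $A=\{k,k+1\}$.

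Let $D=\sum_{k\in A}w_k$ and $\Psi_A=\min_{k\in A}\Psi(\Delta_k)$. In both cases $D\ge\ell_k$ for all $k\in A$, so (7) gives
$$D\Psi_A\ge L(D)+C_1\sqrt{L(D)}.\tag{12}$$

Choose $j$ with $2^j\le D<2^{j+1}$. Put $\nu=1/(2\sqrt{L_j})\le 1/2$ and $n_k=w_k-2(h_j-1)$. For each $k\in A$ with $n_k>0$, choose intervals
$$I_k\subset(t_k-w_k,t_k],\qquad I_k'\subset(t_k,t_k+w_k]$$
of length at least $n_k$, with endpoints that are multiples of $h_j$. The positive $n_k$ sum to at least $D-4(h_j-1)\ge(1-\nu)D$. These probes form a test of scale $j$. Its intervals are pure and its spans avoid $G$.

Since $8\sqrt x+2\le\nu x+18/\nu$, Proposition 1(ii) and (5) give, for every $a$,
$$N_{I_k}(a)+N_{I'_k}(a)+N_{I_k}(\theta_{I_k})+N_{I'_k}(\theta_{I'_k})\ge2(1-\nu)n_k\Psi(\Delta_k)-36/\nu .$$
On $\Omega$, the total score is therefore at least $2(1-\nu)^2D\Psi_A-144\sqrt{L_j}-\beta_j$. As $(1-\nu)^{-2}\le1+6\nu$, the test fires provided that
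$$D\Psi_A>\big(1+3/\sqrt{L_j}\big)\big(\beta_j+72\sqrt{L_j}\big).$$
The right side is $L_j+O(\sqrt{L_j})$, and $1\le L(D)\le L_j\le L(D)+\log2$. So this inequality follows from (12) when $C_1$ is a large enough absolute constant. □

### B.2 Proof of Theorem 2

**Lemma 3** (pilots). *Let $x\ge1$. Consider $n$ independent observations with common Fréchet mean $\theta$ and variances at most $\sigma^2$. In $O(n+\min(n,x)^2)$ operations one can compute a point $Z$ such that*
$$\mathbb P\big(d(Z,\theta)>19\sigma(e^{2x/n}-1)^{1/2}\big)\le e^{-x}.$$

*Proof.* The *median* of a finite list is the first entry that minimizes the radius of a closed ball, centered at that entry, containing more than half of the list. Suppose that more than half of the entries lie within $r$ of $\theta$. Then the minimal radius is at most $2r$, and the minimizing ball contains one of those entries. So the median lies within $3r$ of $\theta$.

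If $n<9x$, let $Z$ be the median of the observations, and take $r=2\sigma e^{x/n}$. The probability that at least half of them are farther than $r$ from $\theta$ is at most $2^n(\sigma^2/r^2)^{n/2}=e^{-x}$. Since $x/n>1/9$, we have $9r^2\le361\sigma^2(e^{2x/n}-1)$.

If $n\ge9x$, form $g=\lceil8x\rceil\le9x$ disjoint groups of size $\lfloor n/g\rfloor\ge n/(18x)$. In each group compute the inductive mean, defined by $X_1=Y_1$ and $X_i=[X_{i-1},Y_i]_{1/i}$. By (3) and (4),
$$\mathbb Ed^2(X_i,\theta)\le(1-1/i)^2\,\mathbb Ed^2(X_{i-1},\theta)+\sigma^2/i^2,$$
so $\mathbb Ed^2(X_i,\theta)\le\sigma^2/i$. Take $r^2=72\sigma^2x/n$. Each group mean is within $r$ of $\theta$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-g/8}\le e^{-x}$. Let $Z$ be their median, and note that $9r^2\le324\sigma^2(e^{2x/n}-1)$. □

We turn to step 4, in units of $\bar\sigma$. There $d(a_t,b_t)\ge2\tan\phi$, so $\mu_t\le\mathsf c^2/4+\mathsf s^2/2\le1/2$. Since $E_t^\pm\ge1/2$ and $\rho\le\eta/2$, the geodesic fractions lie in $[0,1]$. Also, (9) gives
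$$E_t^-E_t^+\ge e^{\hat J}.\tag{13}$$

**Lemma 4** (moving levels). *Run step 4 on a fixed interval $(v,v']$ with deterministic balls $B^\pm$, and suppose that $\rho\le\eta\sin\phi$. If $I\subset(v,v']$ is pure with level $a\in B^-$, then*
$$\mathbb E\prod_{t\in I}E^-_t\le\exp\big(4+4\eta\hat J|I|\big).$$
*The same holds for $E^+$ when the level lies in $B^+$.*

*Proof.* Fix $t\in I$. Write $E=E_t^-$, $\mu=\mu_t$, $d_t=d(a_t,b_t)$ and $r=d(Y_t,a_t)$, and put
$$Q=r^2-d^2(Y_t,a),\qquad\Gamma_t=\frac{d^2(a_{t+1},a)-d^2(a_t,a)}{\rho^2}.$$
By (6),
$$E-\mu Q=1+\frac{\mathsf{sc}}{2d_t}\big(d^2(Y_t,a)-d^2(Y_t,b_t)+d_t^2\big)+\frac{\mathsf s^2}2\big(d^2(Y_t,a)-1\big).$$
We have $d_t^2-d^2(a,b_t)\le2d_t\,(d_t-d(a,b_t))\le4\rho d_t$. Hence (4) gives
$$\mathbb E[E-\mu Q\mid\mathcal F_{t-1}]\le1+2\rho\,\mathsf{sc}\le1+2\eta\mathsf s^2.\tag{14}$$

Let $\tau=\mu\rho^2/E$. By (3), and because the projection is 1-Lipschitz, $\rho^2\Gamma_t\le-\tau Q+\tau^2r^2$. Therefore
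$$E\Gamma_t\le-\mu Q+\rho^2r^2/2 .$$
Next, $d(a_t,a_{t+1})\le\tau r$, and $B^-$ has diameter at most $2\rho$. With Lemma 1 this gives
$$|\Gamma_t|\le4\tau r/\rho\le2\rho r/E\le6\eta\le1 .$$
In particular $E\Gamma_t^2\le8\rho^2r^2$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$Ee^{\Gamma_t}\le E-\mu Q+9\rho^2r^2 .$$
Now $\mathbb E[r^2\mid\mathcal F_{t-1}]\le(1+2\rho)^2\le1.21$. Together with (14), $\rho\le\eta\mathsf s$ and $\eta\le1/20$, this yields
$$\mathbb E[Ee^{\Gamma_t}\mid\mathcal F_{t-1}]\le1+4\eta\mathsf s^2\le e^{4\eta\hat J},$$
since $\mathsf s^2=1-e^{-\hat J}$. Condition successively over $t\in I$, and note that the telescoping sum $\sum_I\Gamma_t$ is at least $-4$. The statement for $E^+$ is symmetric. □

*Proof of Theorem 2.* **Cost.** Let $\bar x=2\log(T/\alpha)$. The pilots cost a constant times
$$\sum_p(T/p)\big(p+\min(p,\bar x)^2\big)=O(T\bar x).$$
Step 2 handles $O(T)$ spans. The intervals $(v,v']$ for different $k$ are disjoint. Step 5 takes linear time on each of them, using prefix sums of $\log(E_t^-/E_t^+)$ and their running extrema over multiples of $M$.

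**Pilots.** Let $\Omega'$ be the event that every pure dyadic block, of any length $p$, has its pilot within $\rho_p$ of its level. By Lemma 3,
$$\mathbb P(\Omega'^c)\le\sum_p(T/p)(\alpha p/T)^2\le2\alpha^2\le\alpha/2 .$$

Write $J_k=J(\Delta_k)$ and $\zeta=\eta^3/4000$. For $\ell_k/40<p\le\ell_k$ we have $L(p)\le4L(\ell_k)$. If $C_2$ is large enough, (8) then gives $4L(p)/p\le640L(\ell_k)/\ell_k\le\zeta J_k$. Thus $\rho_p^2\le361\sigma^2(e^{\zeta J_k}-1)$. We apply Bernoulli's inequality in the two forms
$$e^{\zeta J_k}-1\le\frac{\zeta\Delta_k^2}{4\sigma^2},\qquad 1+\frac{1444}{\eta^2}(e^{\zeta J_k}-1)\le e^{1444\zeta J_k/\eta^2}.$$
For all such $p$ this yields
$$\rho_p\le\eta\Delta_k/8,\qquad\bar\sigma^2\le\sigma^2e^{\eta J_k}.\tag{15}$$

**Coarse locations.** On $\Omega'$, the span of every conflict contains a true change. Hence $\hat K\le K$.

If $\ell_k\ge20$, take the power of two $p\in(\ell_k/40,\ell_k/20]$. Otherwise take $p=1$. Consider the last block of length $p$ contained in $(0,t_k]$ and the first one contained in $(t_k,T]$. Both are pure, and they conflict by (15). Their span lies in $\{t:|t-t_k|<\ell_k/10\}$, and it equals $\{t_k\}$ when $p=1$.

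These $K$ spans are disjoint. Hence $\hat K=K$ and $|\tilde t_k-t_k|<\ell_k/10$, with $\tilde t_k=t_k$ when $\ell_k<20$. It follows that $0.8\,\ell_k\le\tilde\ell_k\le1.2\,\ell_k$. In particular, if $\tilde\ell_k<16$, then $\hat t_k=t_k$.

**Frames.** In the remaining case, on $\Omega'$, the triple $(p,v,v')$ satisfies
$$\ell_k/40<p\le0.075\,\ell_k,\qquad t_k-\ell_k/2<v<t_k<v'<t_k+\ell_k/2 .$$
Since $p$ is a power of two that divides $v$ and $v'$, there are at most $2\cdot20^2=800$ such triples for each $k$.

Fix one of them deterministically. The blocks $(v-p,v]$ and $(v',v'+p]$ lie in the two segments adjacent to $t_k$. Condition on the observations in these blocks, and suppose that both pilots are within $\rho_p$ of their levels. By independence, the law of the observations in $(v,v']$ is unchanged. We analyze steps 4 and 5 for this frame, with $K$ in place of $\hat K$.

By (15), $d_0\ge\Delta_k-4\rho_p\ge(1-\eta/2)\Delta_k$. Hence
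$$\frac{\rho^2}{\sin^2\phi}=\frac{\rho_p^2}{\bar\sigma^2}+\frac{4\rho_p^2}{d_0^2}\le\eta^2,$$
so Lemma 4 applies. By (15) and concavity of the logarithm, we also have
$$\hat J=\log\Big(1+\frac{d_0^2}{4\bar\sigma^2}\Big)\ge\log\Big(1+\frac{(1-\eta)\Delta_k^2}{4\sigma^2}\Big)-\eta J_k\ge(1-2\eta)J_k.\tag{16}$$

**Votes.** If a voter $I\subset(v,t_k]$ votes right, then (13) gives $\prod_IE_t^-\ge e^{\hat J|I|/2}$. By Lemma 4 and Markov's inequality, this has probability at most $e^{4-\gamma|I|}$. The same bound holds for a voter in $(t_k,v']$ voting left.

On each side of $t_k$, the voters that decide whether $t_k$ is retained have distinct lengths. These lengths are multiples of $M$ and are at least $n_0$. Since $\gamma M\ge1/4$, the probability that $t_k$ is not retained is at most
$$\frac{2e^{4-\gamma n_0}}{1-e^{-1/4}}\le10\,e^{-10}\,\frac\alpha K .$$
Summing over all $k$ and all triples gives at most $8000e^{-10}\alpha<\alpha/2$. So, with probability at least $1-\alpha$, the event $\Omega'$ holds and $t_k$ is retained in every frame that the algorithm uses.

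Finally, let $t<t'$ both be retained. Then $M\lfloor t'/M\rfloor-M\lceil t/M\rceil<n_0$, since otherwise one voter would vote both ways. Hence $t'-t<n_0+2(M-1)\le n_0+2/\hat J$. With (16), we conclude that
$$|\hat t_k-t_k|\le\frac12+\frac{n_0}2+\frac1{\hat J}\le\frac12+\frac{\log(K/\alpha)+15}{(1-8\eta)(1-2\eta)J_k}.$$
It remains to note that $(1-8\eta)(1-2\eta)\ge1-\epsilon/2\ge1/(1+\epsilon)$. □

*Proof of Corollary 1.* Let $J_0=J(\sqrt{\Delta_{\min}})$. With $\alpha=\alpha_m$ we have $L(\ell_k)\le\log(1/(\alpha_m\delta_{\min}))\le mJ_0$, so (8) holds. Since $K\le1/\delta_{\min}$, Theorem 2 bounds every error by $m+1/2$. The errors are integers, so they are at most $m$. □

### B.3 Proof of Theorem 3

Identify the geodesic with $[-\sigma,2\Delta+\sigma]$. Projection onto it does not increase distances to its points. Hence the Fréchet mean and variance of a law supported on it are the usual mean and variance.

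The *overlap* of two discrete laws is $\omega(P,Q)=\sum_y\min(P(y),Q(y))$. The overlap of two product laws is at least the product of the overlaps of their factors. The laws in the next lemma are the extremal pair for the Hellinger distance found by Nishiyama (2020).

**Lemma 5.** *Let $u<u'$ and $J=J(u'-u)$. There are laws $P,Q$ on $[u-\sigma,u'+\sigma]$, with means $u,u'$ and variance $\sigma^2$, such that for all even $n\ge2$,*
$$\omega(P^{\otimes n},Q^{\otimes n})\ge\exp\big(-nJ/2-\sqrt{2nJ}\big).$$

*Proof.* Let $\sinh\lambda=(u'-u)/(2\sigma)$, so that $J=2\log\cosh\lambda$. Support both laws on the two points $(u+u')/2\pm\sigma\cosh\lambda$. Give the upper point mass $e^{-\lambda}/(2\cosh\lambda)$ under $P$ and mass $e^{\lambda}/(2\cosh\lambda)$ under $Q$. The means and variances are then as stated.

The overlap equals $e^{-nJ/2}\,\mathbb Ee^{-\lambda|R_n|}$, where $R_n$ is a sum of $n$ independent fair signs. If $\lambda\le1$, then $\lambda^2\le2J$, and Jensen's inequality bounds the expectation below by $e^{-\lambda\sqrt n}$. If $\lambda>1$, then $2J\ge1$, and the expectation is at least $\mathbb P(R_n=0)\ge(2n)^{-1/2}\ge e^{-\sqrt n}$. □

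**A common reduction.** Consider $q$ disjoint time cells, each governed by an independent fair bit. Suppose that in each cell the two possible laws of the data have overlap $\omega$, with $q\omega\ge4\alpha$.

The data can be generated as follows. Independently with probability $\omega$, a cell is *erased*, and its data are drawn from the normalized minimum of the two laws, whatever its bit. Otherwise they are drawn from the normalized remainder of the law selected by the bit.

Given the erasure indicators, the data and all other bits, the bit of the first erased cell is still fair. Suppose that no answer is correct for two bit vectors that differ in exactly one place. Then the average error probability of any estimator is at least
$$\tfrac12\big(1-(1-\omega)^q\big)\ge\tfrac12\big(1-e^{-4\alpha}\big)>\alpha .$$

**Part (a).** Let $x\in(0,\Delta)$ be such that $(x,\Delta-x)$ attains the minimum in (5). Use $q=\lfloor T/(3\ell)\rfloor\ge T/(6\ell)$ cells, each made of three blocks of length $\ell$. The first block is noiseless with level $2\Delta$, and the leftover times are added to the first block of the first cell. Depending on the bit, the other two blocks have levels $(0,\Delta)$ or $(x,x)$. On each of these blocks we use the laws of Lemma 5 for its two possible levels.

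All resulting laws lie in $\mathcal P(\ell,\Delta)$, and flipping one bit changes $K$ by one. Lemma 5, (5) and the hypothesis give
$$\omega\ge\exp\big(-\ell\Psi(\Delta)-3\sqrt{\ell\Psi(\Delta)}\big)\ge\exp\big(-L(\ell)+3\sqrt{L(\ell)}\big)\ge24\,\alpha\ell/T .$$
Hence $q\omega\ge4\alpha$, and the reduction applies.

**Part (b).** Let the levels alternate between $0$ and $\Delta$. Let the $k$-th bit decide whether $t_k$ equals $(2k-1)\ell$ or $(2k-1)\ell+2m+2$. Use the laws of Lemma 5 at the $2m+2$ times between these two positions, and noiseless observations elsewhere.

All resulting laws lie in $\mathcal P(\ell,\Delta)$, and no value of $\hat t_k$ is within $m$ of both positions. Here $q=K$, and
$$\omega\ge\exp\big(-(m+1)J(\Delta)-2\sqrt{(m+1)J(\Delta)}\big)\ge e^{-\Lambda+2\sqrt\Lambda}\ge4\alpha/K .$$
The reduction applies again. □
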